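\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\psh}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Inconsistency of the Fréchet Mean in Quotient Space:\\
a Short Proof with a Seminorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a template from noisy copies which have been moved by a group of linear isometries of a Hilbert space. Devilliers, Pennec and Allassonnière proved that the Fréchet mean in quotient space misses the template $t_0$ by a distance $\sigma K$, up to an error of at most $2\|t_0\|$, where $\sigma$ is the noise level and $0<K\leq 1$. In this article we give a shorter proof of their theorem, with the same hypotheses and the same constants. The length of the Fréchet mean is a seminorm of the observation, and $K$ is the seminorm of the noise. The bounds on the bias then come from the triangle inequality, and the positivity of $K$ from the invariance of the seminorm. Finally, we extend the bounds to approximate minimizers, we sharpen the upper bound, and we show that the constant $2$ in the lower bound is optimal.
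\end{abstract}

\tableofcontents

\section{Introduction}

Signals, shapes and medical images are often summarized by aligning them and averaging the result. In its least squares form, this procedure computes a Fréchet mean in a quotient space. With noisy data it may fail to recover the template which generated them, however large the sample is~\cite{BC11,MHP16,DATP16}. Devilliers, Pennec and Allassonnière~\cite{DPA17} measured this failure for every isometric action on a Hilbert space: the bias grows linearly with the noise level. Their theorem is the subject of this article.

\textbf{Notation:} $H$ is a real Hilbert space of any dimension, and $G$ is a group, with identity $e$, which acts on $H$ by linear isometries $x\mapsto g\cdot x$. The orbit of $x$ is written $[x]$. We do not ask $G$ to be compact, nor the orbits to be closed.

\textbf{The generative model} is that of~\cite{DPA17}. Given a template $t_0\in H$ and a noise level $\sigma>0$, one observes
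\begin{equation}
Y=\phi\cdot t_0+\sigma\epsilon,
\label{model}
\end{equation}
where $\phi$ is a random element of $G$, and the noise $\epsilon$ is independent of $\phi$ and satisfies $\E(\epsilon)=0$ and $\E(\|\epsilon\|^2)=1$.

\textbf{Quotient space and Fréchet mean:} the pseudometric on orbits and the variance of $[Y]$ at a point $x\in H$ are
\begin{equation*}
d_Q([x],[y])=\inf_{g\in G}\|g\cdot x-y\|,\qquad F(x)=\E\left(d_Q^2([x],[Y])\right).
\end{equation*}
A Fréchet mean of $[Y]$ is the orbit of a global minimizer $m_\star$ of $F$. Its consistency bias is $CB=d_Q([t_0],[m_\star])$.

\textbf{Questions:}
\begin{itemize}
\item Which property of the Fréchet mean makes the bias linear in $\sigma$?
\item Can the bounds of~\cite{DPA17} be tightened?
\end{itemize}

\textbf{Contribution:} we treat the constant of~\cite{DPA17} as a function of the random variable which defines it. This function is a seminorm, it only sees orbits, and it lies between the norm of the mean and the mean of the norm. These facts, which are read directly on its definition, give the whole theorem in a few lines. The proof relies on no result of the works cited here.

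Section~\ref{sec:inc} states the theorem and compares our proof with the earlier one. Section~\ref{sec:ref} contains refinements, which the proof does not need, and Section~\ref{sec:ex} tests their sharpness on two examples.

\section{Inconsistency Seen Through a Seminorm}
\label{sec:inc}

A point $x$ is a fixed point when $[x]=\{x\}$. The support of $\epsilon$ is the set of points all of whose neighbourhoods have positive probability; it lies in every closed set of probability one. The following statement is Theorem~1 of~\cite{DPA17}.

\begin{theorem}
\label{theo}
Let $Y$ be given by Equation~\eqref{model}, and assume that some point of the support of $\epsilon$ is not a fixed point. Then the constant
\begin{equation*}
K=\sup_{\|v\|=1}\E\Big(\sup_{g\in G}\psh{g\cdot v}{\epsilon}\Big)
\end{equation*}
belongs to $(0,1]$, and every Fréchet mean of $[Y]$ satisfies
\begin{equation}
\sigma K-2\|t_0\|\leq CB\leq \sigma K+2\|t_0\|.
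\label{bounds}
\end{equation}
In particular, provided that Fréchet means exist, $CB=\sigma K+o(\sigma)$ as $\sigma\to+\infty$.
\end{theorem}

The complete proof is in Appendix~\ref{sec:proof}. It uses one object: for an integrable random variable $X$ in $H$, we put
\begin{equation}
N(X)=\sup_{\|v\|=1}\E\Big(\sup_{g\in G}\psh{g\cdot v}{X}\Big),
\label{defN}
\end{equation}
so that $K=N(\epsilon)$. The steps are these:
\begin{itemize}
\item The infimum of $F$ on the sphere of radius $r$ is a parabola in $r$, with vertex at $N(Y)$. Hence $\|m_\star\|=N(Y)$.
\item Inequalities~\eqref{bounds} are the sum of two triangle inequalities, one for the norm of $H$ and one for the seminorm $N$.
\item Applying an element of $G$ to $\epsilon$ on an event does not change $N(\epsilon)$. If $K=0$, no such operation can move the mean of $\epsilon$, and so $\epsilon$ is fixed.
\end{itemize}

The closest earlier argument is the original one, which is already elementary. It appears again in~\cite[Theorem~2.4]{DATP17}, and its computation of $\|m_\star\|$ is the one used in~\cite[Lemma~2.5]{MNW26}; we know of no other proof of the theorem. We owe to~\cite{DPA17} the plan of comparing $CB$ with $\|m_\star\|$, the expansion of $F$, and the value of $\|m_\star\|$. The simplification lies in three places.

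First, these proofs minimize $F$ on each half-line $\R^+v$. The minimizer is $h(v)^+v$, where $h(v)=\E(\sup_g\psh{v}{g\cdot Y})$. One must then substitute it in $F$, maximize $(h^+)^2$, and introduce an optimal direction; in~\cite{DPA17} a further argument removes the square and the positive part. With spheres in place of half-lines there is a single parabola, and all these steps disappear. Second, the two chains of estimates on $h(v)$ in~\cite{DPA17} are recognized as one triangle inequality. Third, $K>0$ is obtained in~\cite{DPA17} by a construction: a point of the support, a group element, a direction adapted to both, and a ball on which a strict inequality persists. Here nothing is constructed, since $K>0$ follows from the invariance of $N$.

Two other sources should be mentioned. The inner supremum in~\eqref{defN} is the max filter of~\cite{CIMP22}, whose sublinearity and Lipschitz continuity are recorded in their Lemma~2. Our argument for $K>0$ is suggested by a principle of Procrustes analysis~\cite{Gow75,tB77}, see also~\cite[Theorem~4.1]{MNW26}: the best alignment of a sample is the one with the longest average.

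\section{Refinements of the Bounds}
\label{sec:ref}

We keep the hypotheses of Theorem~\ref{theo}.

\subsection{Approximate Minimizers are Biased Too}

In infinite dimension the existence of a Fréchet mean is an assumption. The parabola allows us to do without it.

\begin{proposition}
\label{prop:approx}
For every $x\in H$,
\begin{equation*}
\big|d_Q([t_0],[x])-\sigma K\big|\leq 2\|t_0\|+\sqrt{F(x)-\inf F}.
\end{equation*}
\end{proposition}

\begin{proof}
Equation~\eqref{parabola} gives $\inf F=\E(\|Y\|^2)-N(Y)^2$, and then $(\|x\|-N(Y))^2\leq F(x)-\inf F$. As in~\eqref{triangle}, both $\big|d_Q([t_0],[x])-\|x\|\big|$ and $|N(Y)-\sigma K|$ are at most $\|t_0\|$. We add the three errors.
\end{proof}

\subsection{The Upper Bound Can Be Sharpened}

\begin{proposition}
\label{prop:sharp}
Every Fréchet mean satisfies $CB\leq\sqrt{\sigma^2K^2+\|t_0\|^2}$. If $\epsilon$ and $-\epsilon$ have the same law, then also $CB\geq\sigma K-\|t_0\|$.
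\end{proposition}

\begin{proof}
Let $r=\|m_\star\|=N(Y)$ and $s=\sup_g\psh{g\cdot m_\star}{t_0}$. We have $F(m_\star)=\E(\|Y\|^2)-r^2$ by~\eqref{parabola}. Expanding the square in $F(m_\star)$, we get
\begin{equation*}
r^2=\E\Big(\sup_{g\in G}\psh{g\cdot m_\star}{\phi\cdot t_0+\sigma\epsilon}\Big)\leq s+\sigma Kr.
\end{equation*}
Therefore $CB^2=\|t_0\|^2+r^2-2s\leq\|t_0\|^2+2\sigma Kr-r^2\leq\|t_0\|^2+\sigma^2K^2$.

If the noise is symmetric, then $Y'=\phi\cdot t_0-\sigma\epsilon$ has the law of $Y$, by independence. Hence $2\sigma K=N(Y-Y')\leq 2N(Y)=2r$, and $CB\geq r-\|t_0\|\geq\sigma K-\|t_0\|$.
\end{proof}

\section{Exact Computation on Two Examples}
\label{sec:ex}

In this section $G=\{\pm\mathrm{Id}\}$ and $\phi=e$.

\subsection{A noise orthogonal to the template}

Let $H=\R^2$ and $t_0=(\tau,0)$ with $0<\tau<\sigma$, and let $\epsilon=(0,\pm1)$ with equal probabilities. Then $K=1$ and
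\begin{equation*}
F(x)=\|x\|^2-2\max(\tau|x_1|,\sigma|x_2|)+\tau^2+\sigma^2.
\end{equation*}
The minimizers are $(0,\pm\sigma)$, so $CB=\sqrt{\sigma^2+\tau^2}$. The upper bound of Proposition~\ref{prop:sharp} is attained.

\subsection{Is the constant 2 needed in the lower bound?}

Let $H=\R$, $t_0>0$, $p\in(0,1)$ and $q=1-p$. Let $\epsilon$ be $-\sqrt{q/p}$ with probability $p$ and $\sqrt{p/q}$ with probability $q$. Here $N(X)=\E(|X|)$, so $K=2\sqrt{pq}$. For $\sigma\geq t_0\sqrt{p/q}$ we find
\begin{equation*}
|m_\star|=\E(|Y|)=\sigma K+(q-p)t_0\geq t_0,\qquad CB=\sigma K-2pt_0.
\end{equation*}
Since $p$ may be arbitrarily close to $1$, no smaller constant can replace $2$ on the left of~\eqref{bounds}. For $p=\frac12$ the noise is symmetric, and the lower bound of Proposition~\ref{prop:sharp} is attained.

\section{Discussion and Conclusion}

The Fréchet mean in quotient space is not a linear function of the observation, but its length is a seminorm of it. The ordinary mean sends every centred noise to zero, whereas this seminorm does so only for a noise carried by the fixed points. This is why the bias is of order $\sigma$.

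The argument has the same limits as the theorem. It does not locate the direction of $m_\star$, so the lower bound is empty for small $\sigma$, a regime studied in~\cite{MHP16,DATP16}. It also needs an isometric action, without which the parabola is lost; results for other actions can be found in~\cite{DATP17}.

\appendix
\section{Proof of Theorem~\ref{theo}}
\label{sec:proof}

\begin{proof}
The function $N$ of Equation~\eqref{defN} is a seminorm:\footnote{The expectations exist for any group, because $y\mapsto\sup_g\psh{g\cdot v}{y}$ is $1$-Lipschitz and vanishes at $0$.} suprema and expectations preserve sublinearity, and $v$ can be replaced by $-v$. It depends on $X$ only through $[X]$. Taking $g=e$ on the left and using Cauchy--Schwarz on the right, we have
\begin{equation}
\|\E(X)\|\leq N(X)\leq\E(\|X\|).
\label{sandwich}
\end{equation}

\emph{Bounds on $CB$.} For $r\geq0$ and $\|v\|=1$ we have $\|g\cdot(rv)-Y\|^2=r^2-2r\psh{g\cdot v}{Y}+\|Y\|^2$, hence
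\begin{equation}
\inf_{\|x\|=r}F(x)=r^2-2rN(Y)+\E(\|Y\|^2).
\label{parabola}
\end{equation}
The left side is minimal at $r=\|m_\star\|$, and the right side only at $r=N(Y)$. Thus $\|m_\star\|=N(Y)$. The triangle inequalities for $\|\cdot\|$ and $N$, followed by~\eqref{sandwich}, give
\begin{equation}
\begin{split}
|CB-\sigma K|&\leq\big|CB-\|m_\star\|\big|+|N(Y)-N(\sigma\epsilon)|\\
&\leq\|t_0\|+N(\phi\cdot t_0)\leq2\|t_0\|.
\end{split}
\label{triangle}
\end{equation}
This is~\eqref{bounds}, and it implies $CB=\sigma K+o(\sigma)$.

\emph{Bounds on $K$.} By~\eqref{sandwich}, $K\leq\E(\|\epsilon\|)\leq1$. For $g\in G$ and an event $A$, the variable $\epsilon+\mathbf 1_A(g\cdot\epsilon-\epsilon)$ has the same orbit as $\epsilon$. Since $\E(\epsilon)=0$, Inequality~\eqref{sandwich} applied to this variable gives
\begin{equation*}
\big\|\E\big(\mathbf 1_A(g\cdot\epsilon-\epsilon)\big)\big\|\leq K.
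\end{equation*}
Suppose that $K=0$. For each $w\in H$, the real variable $\psh{w}{g\cdot\epsilon-\epsilon}$ has integral zero on every event, so it vanishes almost surely. The closed set $\{y:\psh{w}{g\cdot y-y}=0\}$ therefore contains the support of $\epsilon$. As $w$ and $g$ are arbitrary, the support consists of fixed points, contrary to the hypothesis. Hence $K>0$.
\end{proof}

\end{document}
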